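# Filtering without Negative Weights: Sharp Rates for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters based on Gaussian PSD Models allow negative weights, whereas classical Gaussian sum filters do not. We determine what this restriction costs. For mixing Hidden Markov Models with $\beta$-Hölder kernels in dimension $d$, the number of positively weighted Gaussians needed to track the filter to total variation error $\epsilon$ is, in the worst case,

$$\Theta\big(\epsilon^{-\max\{d/\beta,\ (d-1)/6\}}\big).$$

With diagonal covariances, $(d-1)/6$ becomes $(d-1)/3$. Gaussian mixtures therefore exploit smoothness up to order $6d/(d-1)$, and no further. The upper bound allows densities with arbitrary zero sets. The lower bound holds at every time step, and even for mixtures of arbitrary log-concave densities. Its saturation term already appears in models whose filter is exactly a Gaussian PSD Model of constant order. Under a slightly stronger mixing assumption, we also give a closed-form filter with fixed components that comes arbitrarily close to the optimal exponent.

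## 1 Introduction

Consider a Hidden Markov Model with transition density $Q$ and likelihood $G$. The law $\pi_n$ of the state given the observations $y_1,\dots,y_n$ satisfies

$$\pi_n(x)\ \propto\ G(x,y_n)\int Q(u,x)\,\pi_{n-1}(u)\,du. \tag{1}$$

A practical filter replaces $\pi_n$ by a member of a tractable family. Gaussian mixtures have served this purpose since Alspach and Sorenson (1972), and remain an active subject (Tsampourakis and Elvira, 2026).

Cantelobre, Ciliberto, Guedj and Rudi (2024) use instead the Gaussian PSD Models of Rudi and Ciliberto (2021). These are non-negative combinations of Gaussians in which some weights may be negative. Their bound on the size of the filter has an exponent in $1/\epsilon$ that tends to zero as the kernels become smoother. Could a Gaussian sum filter, with freely chosen means and covariances, do the same?

The results we know leave this open. With signed weights, $r$ Gaussians approximate $\beta$-smooth functions at rate $r^{-\beta/d}$ (Hangelbroek and Ron, 2010), and anisotropic Gaussians also resolve curved edges (Erb, Hangelbroek and Ron, 2019). With positive weights, the closest results are those of Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013). They obtain the same rate up to logarithms, under conditions that control the derivatives of the density relative to the density itself. For large $\beta$, these conditions exclude double zeros along hypersurfaces, which are the typical zeros of a squared model. Loconte et al. (2024) separate squared from positive mixtures as the number of variables grows. Here the dimension is fixed and the accuracy varies.

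### Approach & Contributions

The obstruction to positive approximation is a curved zero set. Near one, the components must be thin and aligned with the surface. We show that the simplest such zero is also the worst, however degenerate the density may be. Our contributions are:

1. The exact worst-case rate at which Gaussian mixtures approximate non-negative Hölder functions. It holds for every dimension and smoothness, with no logarithmic gap (Theorems 1 and 2).
2. Matching upper and lower bounds for Gaussian sum filters, uniformly in time (Theorem 4).
3. A filter with $r$ fixed Gaussians and non-negative weights, whose update takes $r$ likelihood evaluations and $O(r^2)$ operations (Algorithm 1).

Section 2 introduces the models. Section 3 states the approximation results and Section 4 applies them to filtering. Section 5 sketches the proofs, and Section 6 gives two extensions. Complete proofs are in the appendices.

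**Notation.** The state space is $E=[-1,1]^d$, and $\|\cdot\|_{TV}$ is the $L^1(E)$ norm. For $\beta>0$, let $D=\lceil\beta\rceil-1$, and let $[f]_\beta$ be the Hölder constant of exponent $\beta-D$ of $\nabla^Df$. The norm $\|f\|_{C^\beta}$ adds to this the suprema of the derivatives of order at most $D$. We set

$$\mathcal F_\beta=\{f:\mathbb R^d\to[0,\infty)\ :\ \|f\|_{C^\beta}\le1\}.$$

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The coordinate vectors are $\mathbf e_j$.

## 2 Gaussian mixtures and Gaussian PSD Models

A Gaussian PSD Model of order $M$ is a function $\Phi(x)^\top A\Phi(x)$, where $A\succeq0$ and $\Phi$ lists $M$ Gaussians with a common diagonal precision. The Generalized Gaussian PSD Models of Cantelobre et al. (2024) allow distinct, full precision matrices. We consider a positive counterpart of each.

**Definition 1 (Mixtures).** Let $\mathcal M_r^2$ be the set of functions $\sum_{i=1}^r w_i\,\mathcal N(\cdot\,;\mu_i,\Sigma_i)$ with $w_i\ge0$, $\mu_i\in\mathbb R^d$ and $\Sigma_i\succ0$. Let $\mathcal M^1_r$ be the subset in which every $\Sigma_i$ is diagonal. For $\lambda\in\{1,2\}$, put

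$$e_r^\lambda(f)=\inf_{g\in\mathcal M_r^\lambda}\|f-g\|_{TV}.$$

**Definition 2 (Curved zero).** A function $f$ has a *curved zero* if $f\asymp q^2$ on a closed axis-parallel cube $U\subset E$, for some $q\in C^2(U)$ with the following properties: $q$ vanishes at the centre of $U$, its Hessian is positive definite on $U$, and no $\partial_jq$ vanishes on $U$.

**Example 1.** The density

$$\xi_\star(x)\ \propto\ \Big(\sum_{j=1}^d e^{1-|x-\mathbf e_j|^2}-d\,e^{-|x|^2}\Big)^2=e^{-2|x|^2}\Big(\sum_{j=1}^d e^{2x_j}-d\Big)^2$$

is a Gaussian PSD Model of order $d+1$. It has a curved zero, with $U=E$.

**Example 2.** The function $(e^{-|x|^2}-e^{1/4-2|x|^2})^2$ is a Generalized Gaussian PSD Model of order $2$. It has a curved zero, with $q=|x|^2-1/4$ on a small cube centred at $(1,\dots,1)/(2\sqrt d)$.

## 3 Approximating smooth densities with Gaussian mixtures

### 3.1 Approximation rates

Define

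$$s_\lambda=\min\Big\{\frac\beta d,\ \frac{3\lambda}{d-1}\Big\},$$

where the second term is infinite for $d=1$.

**Theorem 1 (Exact rate).** *Let $d\ge1$, $\beta>0$ and $\lambda\in\{1,2\}$. There are constants depending only on $d,\beta$ such that, for all $r\ge1$,*

$$c\,r^{-s_\lambda}\ \le\ \sup_{f\in\mathcal F_\beta}e_r^\lambda(f)\ \le\ C\,r^{-s_\lambda}.$$

**Theorem 2 (Saturation).** *If $d\ge2$ and $f$ has a curved zero, then*

$$e_r^\lambda(f)\ge c\,r^{-3\lambda/(d-1)}\qquad(r\ge1).$$

*The constant depends only on $U$, $q$ and the constants in $f\asymp q^2$. The bound for $\lambda=2$ also holds for sums of $r$ arbitrary non-negative functions with convex superlevel sets.*

For $d\ge2$, Examples 1 and 2 therefore need $\Theta(\epsilon^{-(d-1)/6})$ Gaussians, or $\Theta(\epsilon^{-(d-1)/3})$ diagonal ones. Student or log-concave components do not improve the first exponent.

### 3.2 Approximation from evaluations

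Below saturation, the same components serve all comparable densities, and the weights can be read off from function values. We write $v^+$ for the coordinatewise positive part.

**Proposition 3.** *Let $0<s\le\beta/d$ with $(d-1)s<3\lambda$. Let $f_0\in\mathcal F_\beta$, $A\ge1$ and $r\ge1$. There are Gaussians $g_1,\dots,g_r\in\mathcal M_1^\lambda$, nodes $x_1,\dots,x_r\in\mathbb R^d$ and a matrix $\mathsf L\in\mathbb R^{r\times r}$ such that*

$$\Big\|f-\sum_i(\mathsf L\mathbf f)_i^+\,g_i\Big\|_{TV}\le Cr^{-s},\qquad \mathbf f=(f(x_l))_{l\le r},$$

*whenever $\|f\|_{C^\beta}\le A$ and $f_0/A\le f\le Af_0$ on $\mathbb R^d$. The constant depends only on $d,\beta,s,A$.*

## 4 Gaussian mixtures for filtering

### 4.1 Setting

Write $R_y(u,x)=Q(u,x)G(x,y)$. The following assumptions hold for all $u\in E$ and all observations $y$ under consideration.

**Assumption 1 (Smoothness).** $Q$ and $G$ have non-negative measurable extensions to $x\in\mathbb R^d$ with $\|R_y(u,\cdot)\|_{C^\beta}\le B$.

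**Assumption 2 (Mixing).** There are $\sigma\in(0,1)$ and a probability density $\xi$ on $E$ such that

$$\sigma\,\xi(x)\le R_y(u,x)\le\sigma^{-1}\xi(x)\qquad(x\in E). \tag{2}$$

Assumption 1 holds when $Q$ and $G$ are finite sums of squares of $C^\beta$ functions, since each of these functions can be extended. That is the Hölder version of the Sobolev assumption in Cantelobre et al. (2024). Assumption 2 is their mixing assumption. It allows $\xi$ to vanish.

### 4.2 Two Gaussian sum filters

Both filters approximate the one-step update

$$f_n=\int_E R_{y_n}(u,\cdot)\,\hat\pi_{n-1}(u)\,du.$$

The *adaptive filter* replaces $f_n$ by the mixture given by Theorem 1 and normalizes it on $E$.

The *closed-form filter* applies Proposition 3 once, offline, with $f_0=R_{y_0}(u_0,\cdot)/B$ for any fixed $(u_0,y_0)$. It also precomputes $\mathsf T_{li}=\int_EQ(u,x_l)g_i(u)\,du$ and $z_i=\int_Eg_i$.

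> **Algorithm 1 (Closed-form Gaussian sum filter).**
> Set $v_l=\int_E Q(u,x_l)\hat\pi_0(u)\,du$. For $n=1,2,\dots$:
> 1. Set $\mathbf f_l\leftarrow v_l\,G(x_l,y_n)$ for $l\le r$.
> 2. Set $w\leftarrow(\mathsf L\mathbf f)^+$, then $w\leftarrow w/(z^\top w)$.
> 3. Output $\hat\pi_n=\sum_iw_ig_i$, and set $v\leftarrow\mathsf Tw$.

### 4.3 Stability, robustness and optimality

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and put $\tau=(1-\sigma^2)/(1+\sigma^2)$.*

*(a) For $r\ge r_0$ and all $n\ge1$, the adaptive filter satisfies*

$$\|\pi_n-\hat\pi_n\|_{TV}\le C\tau^{n-1}\|\pi_0-\hat\pi_0\|_{TV}+Cr^{-s_\lambda},$$

*where $C$ and $r_0$ depend only on $d,\beta,B,\sigma$.*

*(b) Suppose (2) holds for all $x\in\mathbb R^d$, for some extension of $\xi$. Then Algorithm 1 satisfies the same bound with $s_\lambda$ replaced by any $s$ allowed in Proposition 3. The constants then also depend on $s$.*

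*(c) If $d\ge2$ and $\xi$ has a curved zero, then $e_r^\lambda(\pi_n)\ge c\,r^{-3\lambda/(d-1)}$ for every prior, every observation sequence and every $n\ge1$.*

*(d) There are $B,\sigma,c$, depending only on $d,\beta$, such that for each $r\ge1$ some model satisfying both assumptions has $e_r^\lambda(\pi_n)\ge c\,r^{-\beta/d}$ for all $n\ge1$.*

The worst-case size of a Gaussian sum filter is thus $\Theta(\epsilon^{-1/s_\lambda})$. Parts (c) and (d) concern the output density, so they apply to every method of choosing, splitting or merging components. The extra hypothesis in (b) can be arranged whenever (2) holds on a neighbourhood of $E$, by multiplying $Q$ by a cutoff.

**Example 3.** Let $d\ge2$ and

$$Q(u,x)=\sum_{i=1}^2a_i(u)\,c_i\,\xi_\star(x)e^{-|x-\mu_i|^2}.$$

Here $a_1,a_2$ are smooth, positive and sum to one, and the $c_i$ are normalizing constants. Take $G(x,y)\propto e^{-|x-y|^2}$, with observations in a bounded set. Every $\pi_n$ with $n\ge1$ is exactly a Gaussian PSD Model of order $2d+2$. By (c), a Gaussian sum filter needs $\Omega(\epsilon^{-(d-1)/6})$ components at every step.

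Cantelobre et al. (2024) highlight a very smooth regime in which their filter has $O(\epsilon^{-1})$ coefficients. By Theorem 4, $O(\epsilon^{-1})$ positive components suffice in the worst case if and only if $\beta\ge d$ and $d\le7$. With diagonal covariances, the condition is $\beta\ge d$ and $d\le4$.

The constants in our upper bounds come from a compactness argument and are not explicit. We do not bound the cost of finding the components.

## 5 Sketch of the proofs of Theorems 1 and 2

The layer at distance $t$ from a curved zero carries mass of order $t^3$. A convex set that stays clear of the zero set meets the outer layer in volume $O(t^{(d+1)/2})$, the volume of a box of thickness $t$ and width $\sqrt t$. About $t^{-(d-1)/2}$ components are therefore needed to reach error $t^3$. Diagonal Gaussians behave like cubes of side $t$, and $t^{-(d-1)}$ of them are needed. Similar boxes appear in the approximation of convex bodies (Dudley, 1974).

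For the upper bound, we cut $f$ into pieces on which it is comparable to a constant. The decomposition of Fefferman and Phong (1978) reduces $f$ locally to a function close to a non-zero polynomial. We cover the zeros of that polynomial by thin boxes, rescale each box, and repeat. Iterating a statement about polynomials in this way is in the spirit of Yomdin (1987). The key estimate is that a power sum of the masses of the boxes halves at each generation.

At the saturation exponent, this estimate fails for double zeros but still holds for zeros of order at least four. We then stop the recursion at double zeros. There we subtract the minimum of $f$ along one direction, as Fefferman and Phong do, and treat the two resulting terms separately.

## 6 Extensions: Hellinger distance and one negative weight

**Corollary 5.** *Theorems 1 and 2 hold with $\|f-g\|_{TV}$ replaced by $H^2=\int_E(\sqrt f-\sqrt g)^2$.*

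*Proof.* The upper bound follows from $H^2\le\|f-g\|_{TV}$. Each lower bound in Appendix D gives a set $W$ such that $m=\int_Wf$ has the order of the claimed bound and $\int_W|f-g|\ge cm$. By Cauchy–Schwarz, $\int_W|f-g|\le H(2\sqrt m+H)$. Hence $H^2\ge cm$. ∎

**Corollary 6.** *If one weight may be negative, $r$ isotropic Gaussians approximate every $f\in\mathcal F_\beta$ with error $O(r^{-\beta/d})$.*

*Proof.* The function $f+e^{-|x|^2}$ is bounded below on $2E$. Rescale, apply Lemma A.4 with a cutoff equal to one on $E$, and subtract $e^{-|x|^2}$. ∎

A single negative weight thus removes saturation. Unlike a PSD Model, the resulting function is not guaranteed to be non-negative.

## Appendix A. Tools and notation

Fix $\lambda$ and $0<s\le\beta/d$. Put $p=1/(1+s)$ and $N=4\lceil\beta\rceil$.

A *chart* is an invertible affine map $\phi$ of $\mathbb R^d$. If $\lambda=1$, we require it to send axis-parallel boxes to axis-parallel boxes. Its *cell* is $\phi(E)$. We write $|\phi|$ and $J(\phi)$ for the operator norm and absolute determinant of its linear part.

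A smooth $\Psi:\mathbb R^d\to[0,1]$ is a *cutoff adapted to* $\phi$ if $\Psi\circ\phi$ is supported in $E$ and its derivatives of order at most $N$ are bounded by a constant. For a family of cutoffs, this constant is uniform.

**Fact A.1** (Hörmander, 1983, Theorem 1.4.10). *Let $X\subset\mathbb R^d$ be open, with charts $\phi_x$ satisfying $\phi_x(0)=x$ for $x\in X$. Suppose that $y\in\phi_x(E)$ implies $y\in X$ and $|\phi_x^{-1}\phi_y|,|\phi_y^{-1}\phi_x|\le C_0$. Then there is a countable subfamily whose open cells have bounded overlap, with adapted cutoffs satisfying $\sum_\nu\chi_\nu^N=1$ on $X$. The bounds depend only on $d,N,C_0$.*

The cited theorem gives a partition $\sum_\nu\theta_\nu=1$. The form above follows on setting $\chi_\nu=\theta_\nu(\sum_\mu\theta_\mu^N)^{-1/N}$.

**Fact A.2** (Whitney, 1957). *A real algebraic set other than $\mathbb R^d$ is a finite union of smooth submanifolds of dimension at most $d-1$.*

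For $f\ge0$, with the convention $\mathcal M_0^\lambda=\{0\}$, define

$$\|f\|_*=\sup_{r\ge0}\ (r+1)^s\inf_{g\in\mathcal M_r^\lambda}\|f-g\|_{L^1(\mathbb R^d)}.$$

Charts preserve $\mathcal M_r^\lambda$, so $\|f\|_*=J(\phi)\|f\circ\phi\|_*$.

**Lemma A.3 (Summation).** *If $\|f_i\|_*\le m_i$ and $\Gamma=\sum_im_i^p<\infty$, then $\|\sum_if_i\|_*\le2^s\Gamma^{1/p}$.*

*Proof.* For $r\ge1$, give $f_i$ a budget of $\lfloor rm_i^p/\Gamma\rfloor$ components. Since $1-ps=p$, the total error is at most

$$\sum_im_i(rm_i^p/\Gamma)^{-s}=\Gamma^{1/p}r^{-s}.$$

For $r=0$, use $\sum_i m_i\le\Gamma^{1/p}$. ∎

The next lemma combines deconvolution with Gaussian lattice quadrature, both standard techniques (see Maz'ya and Schmidt, 2007). We need a version that allows a vanishing cutoff and loses no logarithm.

**Lemma A.4 (Positive pieces).** *Let $0<\gamma\le N/2$ and $A\ge1$, and let $\Psi$ be adapted to the identity. For each $r\ge0$ there are at most $r$ isotropic Gaussians $g_i$, at most $r$ nodes in $E$, and a matrix $\mathsf L$ such that*

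$$\Big\|\Psi^NF-\sum_i(\mathsf L\mathbf F)_i^+g_i\Big\|_{L^1(\mathbb R^d)}\le C(r+1)^{-\gamma/d}$$

*whenever $F\ge1/A$ on $E$ and $\|F\|_{C^\gamma(E)}\le A$. Here $\mathbf F$ lists the values of $F$ at the nodes.*

*Proof.* It suffices to reach error $O(h^\gamma)$ with $O(h^{-d})$ nodes and Gaussians, for small $h$.

Let $\tilde F$ be a piecewise polynomial Lagrange interpolant of $F$ on a grid of mesh of order $h$, so that $|F-\tilde F|\le Ch^\gamma$. Set $g=\Psi^NF$ and $\tilde g=\Psi^N\tilde F$, extended by zero. Then $\|g\|_{C^\gamma(\mathbb R^d)}\le C$.

*Deconvolution.* Put $\alpha=\min(\gamma,1/2)$ and $b^2=\frac\alpha2h^2\log(1/h)$. Let $\mathcal N_b$ be the centred Gaussian density with covariance $b^2I$. Fix a smooth even function $\vartheta$, supported in the unit ball and equal to one near zero. Define $\Lambda$ by

$$\hat\Lambda(\omega)=\vartheta(h\omega)\,e^{b^2|\omega|^2/2},$$

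and set $w=\Lambda*\tilde g$. As a function of $h\omega$, every derivative of $\hat\Lambda$ is $O(h^{-\alpha/2})$. Hence $\int\Lambda=1$ and, for every $M$,

$$|\Lambda(y)|\le C_M\,h^{-d-\alpha/2}(1+|y|/h)^{-M}. \tag{3}$$

The kernel $\Lambda*\mathcal N_b$ has Fourier transform $\vartheta(h\omega)$, so all its moments of positive order vanish. Thus $\|w*\mathcal N_b-g\|_\infty\le Ch^\gamma$.

*Sign of the weights.* Since $\Psi$ is Lipschitz and vanishes outside $E$,

$$|\tilde g(x-y)-g(x)|\le C\big[(h+|y|)^\alpha\Psi(x)^N+|y|\Psi(x)^{N-1}+|y|^N\big].$$

Integrating against (3) gives

$$|w-g|\le Ch^{-\alpha/2}\big(h^\alpha\Psi^N+h\Psi^{N-1}+h^N\big).$$

Where $\Psi\ge\sqrt h$, the right side is at most $Ch^{\alpha/2}\Psi^N\le g$. Elsewhere it is at most $Ch^{N/2}$. Therefore $-Ch^\gamma\le w\le C$ everywhere. By (3), we also have $|w(x)|\le Ch^\gamma|x|^{-d-1}$ outside $2E$.

*Quadrature.* Let $\delta=h/L$ with $L\ge1$. Poisson summation gives

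$$\sum_{v\in\delta\mathbb Z^d}\delta^dw(v)\,\mathcal N_b(x-v)=\sum_{l\in\mathbb Z^d}\big[(e^{2\pi i\langle l,\cdot\rangle/\delta}w)*\mathcal N_b\big](x).$$

The spectrum of $w$ lies in the ball of radius $1/h$. A term with $l\ne0$ is therefore at most

$$\|\hat w\|_1\,e^{-b^2|l|^2/(2\delta^2)}\le Ch^{-d-1+\alpha L^2|l|^2/4}.$$

For a large constant $L$, the lattice sum is uniformly within $Ch^\gamma$ of $g$.

Keep only the points $v\in2E$, and replace $w(v)$ by its positive part. This changes the sum by $O(h^\gamma)$ in $L^1$. The resulting mixture has error $O(h^\gamma)$ on $3E$ and mass $O(h^\gamma)$ outside $3E$. Finally, each $w(v)$ is linear in $\mathbf F$. ∎

## Appendix B. A partition adapted to a non-negative function

Write $x=(a,z)\in\mathbb R^{d-1}\times\mathbb R$. Call $F\ge0$ *positive* if $F\ge c$ on $E$. Call it a *valley* if

$$\partial_z^2F\ge c\ \text{ on }2E,\qquad \partial_zF(a,-1)<0<\partial_zF(a,1)\ \text{ for }a\in[-2,2]^{d-1}.$$

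**Proposition B.1.** *Let $k\in\{2,4\}$, with $\beta>3$ if $k=4$. Suppose $s\le\beta/d$ and $(d-1)s<(k+1)\lambda$. For every $f\in\mathcal F_\beta$ there are countably many charts $\phi_i$ with $|\phi_i|\le2$, adapted cutoffs $\Psi_i$, and numbers $S_i\ge|\phi_i|^\beta$ such that:*

1. *$\sum_i\Psi_i^Nf=f$ almost everywhere on $E$;*
2. *$\sum_i(S_iJ(\phi_i))^p\le C$;*
3. *each $f\circ\phi_i/S_i$ has $C^\beta(2E)$ norm at most $C$, and is either positive or, only when $k=4$, a valley.*

*All constants are independent of $f$.*

*Proof.* Let $K\ge1$ be a constant, to be fixed in Step 2. For a chart $\phi$, define

$$S(\phi)=\sup_Ef\circ\phi+K|\phi|^\beta,\qquad m(\phi)=S(\phi)J(\phi),\qquad F=\frac{f\circ\phi}{S(\phi)}.$$

Then $[F]_\beta\le1/K$ on $\mathbb R^d$ and $0\le F\le1$ on $E$. Comparison with a Taylor polynomial gives $\|F\|_{C^\beta(2E)}\le C$.

**Step 1: reduction to polynomials.** The constants in this step do not depend on $K$. Put

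$$\rho(x)=\max_{|\alpha|\le D}|\partial^\alpha F(x)|^{1/(\beta-|\alpha|)}.$$

Taylor's formula gives $\rho(y)\le C(\rho(x)+|x-y|)$. So, for a small constant $c_0$, we have $\rho(y)\asymp\rho(x)$ whenever $|x-y|_\infty\le c_0\rho(x)$.

Apply Fact A.1 to these cubes on $\{\rho>0\}$, and keep those that meet $E$. This gives charts $\iota_\nu(x)=x_\nu+t_\nu x$, with $t_\nu=c_0\rho(x_\nu)$, and cutoffs $\chi_\nu$. Since $\rho\le C$ on $E$, we can choose $c_0$ so that

$$t_\nu\le1,\qquad\sum_\nu t_\nu^d\le C_1. \tag{4}$$

The functions $F_\nu=t_\nu^{-\beta}F\circ\iota_\nu$ are non-negative and satisfy

$$[F_\nu]_\beta\le1/K,\qquad1\le\max_{|\alpha|\le D}|\partial^\alpha F_\nu(0)|\le c_0^{-\beta}.$$

Adding $C/K$ to the Taylor polynomial of $F_\nu$ makes it non-negative on $2E$. For large $K$, it follows that $F_\nu$ is within $C/K$, in $C^D(2E)$, of the compact set

$$\mathcal P=\Big\{P:\ \deg P\le D,\ \ P\ge0\text{ on }2E,\ \ \tfrac12\le\max_\alpha|\partial^\alpha P(0)|\le2c_0^{-\beta}\Big\}.$$

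**Step 2: covering the zeros of one polynomial.** Fix $P\in\mathcal P$. We construct finitely many charts $\psi$, with $|\psi|\le1/2$ and $\psi(2E)\subset2E$, whose open cells cover $E$. Some are *terminal*: for these, $P\circ\psi$ is positive or, if $k=4$, a valley. The others satisfy

$$\sum_{\psi\text{ non-terminal}}\Big[\big(\sup_EP\circ\psi+|\psi|^\beta\big)J(\psi)\Big]^p<\frac1{2C_1}. \tag{5}$$

Let $Z$ be the set where all derivatives of $P$ of order less than $k$ vanish. By Fact A.2, $Z\cap E$ is a countable union of compact subsets of submanifolds of $Z$, each of dimension at most $d-1$.

For small $h$, cover one such compact set by the interiors of $O(h^{-(d-1)})$ boxes centred on it. If $\lambda=1$, use axis-parallel cubes of half-side $h$. If $\lambda=2$, use half-sides $h$ in the tangent directions and $Ch^2$ in the normal directions.

In both cases, each box has volume $O(h^{d-1+\lambda})$ and lies within $O(h^\lambda)$ of $Z$. Hence $P=O(h^{k\lambda})$ on it. These boxes contribute to (5) at most

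$$C\,h^{-(d-1)}\,h^{p(\min\{k\lambda,\beta\}+\lambda+d-1)}.$$

The total exponent is positive, because $\min\{k\lambda,\beta\}+\lambda>(d-1)s$. Choose $h$ separately for each compact set, so that the contributions sum to less than $1/(2C_1)$. Then extract a finite subcover of $Z\cap E$.

Now let $x\in E\setminus Z$. If $P(x)>0$, a small cube around $x$ is terminal. If $P(x)=0$, then $x$ is a local minimum, so $P$ vanishes there to an even order less than $k$. This forces $k=4$ and $\partial_j^2P(x)>0$ for some $j$. Take the box around $x$ with half-side $\delta$ in direction $j$ and $\delta^2$ in the other directions. For small $\delta$ it gives a valley, with direction $j$ as the last coordinate. Compactness completes the cover.

All these conditions persist, with uniform constants, for non-negative functions in a $C^D(2E)$ neighbourhood of $P$. Finitely many such neighbourhoods cover $\mathcal P$. Fix $K$ so large that every $F_\nu$ lies in one of them. For each of the finitely many resulting covers, fix adapted cutoffs with $\sum_\psi\chi_\psi^N=1$ on $E$.

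**Step 3: iteration.** Start from the chart $x\mapsto2x$, with an adapted cutoff equal to one on $E$. A non-terminal pair $(\phi,\Psi)$ has the children

$$\phi'=\phi\circ\iota_\nu\circ\psi,\qquad\Psi'=\Psi\cdot(\chi_\nu\circ\phi^{-1})\cdot\big(\chi_\psi\circ(\phi\circ\iota_\nu)^{-1}\big),$$

where $\psi$ ranges over the cover assigned to $F_\nu$. A child is terminal when $\psi$ is. Since $F=0$ wherever $\rho=0$, the functions $(\Psi')^Nf$ sum to $\Psi^Nf$.

From $K|\phi|^\beta\le S(\phi)$ we get

$$S(\phi')\le S(\phi)\,t_\nu^\beta\big(\sup_EF_\nu\circ\psi+|\psi|^\beta\big). \tag{6}$$

Also $J(\phi')=J(\phi)t_\nu^dJ(\psi)$ and $p(\beta+d)\ge d$. Together with (4) and (5), this gives

$$\sum_{\text{non-terminal children}}m(\phi')^p\le\tfrac12m(\phi)^p,\qquad\sum_{\text{terminal children}}m(\phi')^p\le Cm(\phi)^p.$$

Let $(\phi_i,\Psi_i)$ be all the terminal descendants, and put $S_i=S(\phi_i)$. Summing over generations proves (2) of the statement. We have $\int\Psi^Nf\le2^dm(\phi)$, and the sum of $m(\phi)$ over the non-terminal charts of generation $n$ is $O(2^{-n/p})$. This proves (1) of the statement. Its part (3) follows from Step 2, inequality (6), and the identity $f\circ\phi'=S(\phi)t_\nu^\beta F_\nu\circ\psi$.

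It remains to check that the cutoffs are uniformly adapted. Each generation composes with a map of norm at most $1/2$. In the coordinates of $\phi_i$, a factor introduced $j$ generations earlier therefore takes values in $[0,1]$ and has derivatives of orders $1,\dots,N$ bounded by $C2^{-j}$. The norm $\sum_{|\alpha|\le N}\|\partial^\alpha\cdot\|_\infty/\alpha!$ is submultiplicative. Its value on $\Psi_i\circ\phi_i$ is thus at most $\prod_{j\ge0}(1+C2^{-j})^2<\infty$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Proposition 3

Apply Proposition B.1 to $f_0$ with $k=2$. Any admissible $f$ has the same zeros as $f_0$, so $f=\sum_i\Psi_i^Nf$ almost everywhere on $E$.

Moreover, $f\circ\phi_i\asymp S_i$ on $E$, and $[f\circ\phi_i]_\beta\le A|\phi_i|^\beta\le AS_i$. Lemma A.4, with $\gamma=\beta$, therefore gives $\|\Psi_i^Nf\|_*\le CS_iJ(\phi_i)$.

Allocate components as in Lemma A.3, using these bounds as the $m_i$. The budgets, nodes, Gaussians and matrices do not depend on $f$. Assemble the matrices block-diagonally, and pad with zeros if necessary. ∎

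### C.2 Valleys

**Lemma C.1.** *Let $d\ge2$ and $s=3\lambda/(d-1)\le\beta/d$. If $F$ is a valley with $\|F\|_{C^\beta(2E)}\le C$, and $\Psi$ is adapted to the identity, then $\|\Psi^NF\|_*\le C$.*

*Proof.* Note that $\beta>3\lambda$. Let $\zeta(a)\in(-1,1)$ be the minimizer of $F(a,\cdot)$. By the implicit function theorem, $\zeta$ is bounded in $C^{\beta-1}$.

Put $F_0(a)=F(a,\zeta(a))$. Its gradient is $(\nabla_aF)(a,\zeta(a))$, so $F_0$ is bounded in $C^\beta$. On $2E$ we have

$$F=F_0+V,\qquad F_0\ge0,\qquad V\asymp(z-\zeta(a))^2,\qquad\|V\|_{C^\beta}\le C.$$

*The term $F_0$.* Multiply $F_0$ by a cutoff supported in $[-2,2]^{d-1}$ and equal to one on $[-1,1]^{d-1}$. Proposition B.1 applies to a constant multiple of the result, in dimension $d-1$, with $k=2$ and the same $s$. Indeed, $s\le\beta/(d-1)$ and $(d-2)s<3\lambda$.

The cutoff $\Psi(a,z)\Psi_i(a)$ is adapted to $\phi_i\times\mathrm{id}$, and $F_0\circ\phi_i/S_i$ is positive. Lemmas A.4 and A.3 give $\|\Psi^NF_0\|_*\le C$.

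*The term $V$.* Extend $\zeta$ to $\mathbb R^{d-1}$ with bounded $C^2$ norm, and put $t=|z-\zeta(a)|$. To each point with $t>0$, attach a box. If $\lambda=1$, take the cube of half-side $ct$. If $\lambda=2$, take

$$\big\{(a+v,\ z+\nabla\zeta(a)\cdot v+w):\ |v|_\infty\le c\sqrt t,\ |w|\le ct\big\}.$$

For small $c$, the function $t$ stays within a factor two of its central value on each box. When $\lambda=2$, $\nabla\zeta$ varies by $O(\sqrt t)$ there. Hence Fact A.1 applies, giving charts $\phi$ and cutoffs $\chi$. Keep the boxes that meet $E$; they lie in $2E$.

These charts satisfy $|\phi|\le Ct^{1/\lambda}$ and $J(\phi)\asymp t^{1+(d-1)/\lambda}$. By bounded overlap, the number of boxes with $t\asymp2^{-j}$ is $O(n_j)$, where $n_j=2^{j(d-1)/\lambda}$ and $j\ge0$. The cutoffs $\Psi\chi$ are adapted to the charts.

On $E$, we have $V\circ\phi\asymp t^2$. The difference between $V\circ\phi$ and its Taylor polynomial $P$ has $C^\beta$ norm at most $C_2t^{\beta/\lambda}$. Write

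$$V\circ\phi=V'+V'',\qquad V'=P-2C_2t^{\beta/\lambda}.$$

For $t$ below a constant, $V'$ is a polynomial with $V'\asymp t^2$ on $E$. Also $V''\asymp t^{\beta/\lambda}$, with $C^\beta$ norm of the same order. For larger $t$, take $V'=0$ and $V''=V\circ\phi$.

By Lemma A.4, each piece coming from $V''$ has $\|\cdot\|_*\le Ct^{(\beta+\lambda+d-1)/\lambda}$. The $p$-th powers of these bounds are summable, because $\beta+\lambda>(d-1)s$. Lemma A.3 bounds their sum.

For the pieces coming from $V'$, use Lemma A.4 with $\gamma=2\beta$, which gives an exponent of at least $2s$. The quantities $t^2J(\phi)$ in layer $j$ sum to $O(2^{-3j})=O(n_j^{-s})$. Given $r\ge1$, discard the layers with $n_j>r$, and give each remaining box $\lfloor(r/n_j)^{3/4}\rfloor$ Gaussians. This uses $O(r)$ Gaussians in total. The error is at most

$$C\sum_{n_j\le r}n_j^{-s}(r/n_j)^{-3s/2}+C\sum_{n_j>r}n_j^{-s}\le Cr^{-s}.\qquad∎$$

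### C.3 The upper bound in Theorem 1

If $\beta/d<3\lambda/(d-1)$, apply Proposition 3 with $f_0=f$ and $s=\beta/d$.

Otherwise, let $s=3\lambda/(d-1)$. Then $\beta>3$ and $(d-1)s<5\lambda$, so Proposition B.1 applies with $k=4$. Lemma A.4 for the positive pieces, and Lemma C.1 for the valleys, give $\|\Psi_i^Nf\|_*\le CS_iJ(\phi_i)$. Lemma A.3 concludes. ∎

## Appendix D. Proofs of the lower bounds

We absorb the weights into the components. For $g=\sum_{i\le r}g_i$ with $g_i\ge0$, and any $M>0$,

$$\min(f,M)\le|f-g|+\sum_i\min(g_i,M). \tag{7}$$

### D.1 Proof of Theorem 2

After translating and dilating, assume $U=E$. Fix $L\ge1$ such that $|\partial_jq|\ge3/L$ on $E$ for all $j$. For $A\ge2$ and small $T>0$, define

$$U_0=\{x\in E:|q|\le T/A\},\quad U_1=\{x\in\tfrac12E:T\le q\le2T\},\quad U_2=\{x\in E:|q|\le C_0T\}.$$

Choose $C_0\ge2$ so that $U_2$ contains every point within distance $LT$ of $U_1$.

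**Lemma D.1.** *Let $g\ge0$ have convex superlevel sets if $\lambda=2$, and be a multiple of a diagonal Gaussian if $\lambda=1$. For every $M>0$,*

$$\int_{U_1}\min(g,M)\le CA^2\int_{U_0}g+\frac CA\int_{U_2}g+C_AM\,T^{1+(d-1)/\lambda},$$

*where $C$ does not depend on $A$.*

*Proof for $\lambda=2$.* By integration over the superlevel sets, it suffices to show that every convex $W\subset E$ satisfies

$$|W\cap U_1|\le CA\,|W\cap U_0|+CT^{(d+1)/2}. \tag{8}$$

Suppose first that $q\ge-T$ on $W$. For $x,y\in W\cap U_1$, strong convexity gives

$$-T\le q\big(\tfrac{x+y}2\big)\le2T-c|x-y|^2.$$

So $W\cap U_1$ has diameter $O(\sqrt T)$. It meets each line parallel to $\mathbf e_d$ in length $O(T)$, which proves (8).

Otherwise, take $x_0\in W$ with $q(x_0)<-T$. Consider a ray from $x_0$ that meets $W\cap U_1$ in an interval of radii with endpoints $\rho_1\le\rho_2$. Before reaching this interval, the ray crosses $U_0$ inside $W$, between radii $\rho_-<\rho_+$. Convexity of $q$ along the ray gives

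$$\rho_2-\rho_1\le\tfrac A2(\rho_+-\rho_-),\qquad\rho_2\le6\rho_-.$$

For the second inequality, note that $q$ gains at least $T/2$ on $[0,\rho_-]$ and at most $5T/2$ on $[\rho_-,\rho_2]$. Polar integration about $x_0$ now gives $|W\cap U_1|\le6^{d-1}A|W\cap U_0|$.

*Proof for $\lambda=1$.* Let $\mu$ be the mean of $g$, and $b_1,\dots,b_d$ its standard deviations.

Suppose some $b_j\ge LT$, and consider a line parallel to $\mathbf e_j$ that meets $U_1$. Its intersections $I_0,I_1$ with $U_0,U_1$ satisfy $|I_0|\ge cT/A$ and $|I_1|\le CT$. For $x\in I_1$ and $y\in I_0$ we have $|x-y|\le LT$, so

$$g(x)^2=g(y)\,g(2x-y)\,e^{|x-y|^2/b_j^2}\le e\,g(y)\,g(2x-y).$$

Hence $g(x)\le Ag(y)+g(2x-y)/A$, with $2x-y\in U_2$. Integrate over $x\in I_1$, average over $y\in I_0$, and integrate over the lines. This gives the first two terms of the bound.

Suppose instead that all $b_j<LT$, and put $L'=2L^2\log A$. The cube $|x-\mu|_\infty\le L'T$ contributes at most $C_AMT^d$. Outside it, a step of length $T$ towards $\mu$ along a suitable axis multiplies $g$ by at least $e^{L'/(2L^2)}=A$. There,

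$$g(x)\le A^{-1}\sum_{j,\pm}g(x\pm T\mathbf e_j).$$

The remaining contribution is therefore at most $(2d/A)\int_{U_2}g$. ∎

To prove Theorem 2, let $\epsilon=\int_{U_2}|f-g|$ and $M=T^2$. Since $f\asymp q^2$,

$$\int_{U_1}\min(f,M)\ge cT^3,\qquad\int_{U_0}f\le C(T/A)^3,\qquad\int_{U_2}f\le CT^3.$$

Integrate (7) over $U_1$ and apply Lemma D.1 to each component. This gives

$$cT^3\le\frac CA\,T^3+CA^2\epsilon+C_A\,r\,T^{3+(d-1)/\lambda}.$$

Fix $A$ large, then take $T=c'r^{-\lambda/(d-1)}$ with $c'$ small. The first and last terms on the right are absorbed by the left side. Hence $\epsilon\ge cT^3$, as claimed. ∎

### D.2 The lower bound in Theorem 1

A multiple of $\xi_\star$ belongs to $\mathcal F_\beta$. For $d\ge2$, Theorem 2 therefore gives the bound $c\,r^{-3\lambda/(d-1)}$. It remains to prove the bound $c\,r^{-\beta/d}$.

Let $\varphi\ge0$ be a non-zero smooth function supported in the unit ball. For small $h$, put

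$$f(x)=c\,h^\beta\sum_v\varphi\big((x-v)/h\big),\qquad v\in10h\mathbb Z^d\cap\tfrac14E.$$

For a small constant $c$, we have $f\in\mathcal F_\beta$. Let $W_1$ be the union of the balls $|x-v|\le h$. Let $W_0$ be the union of the disjoint annuli $2h\le|x-v|\le4h$, on which $f$ vanishes.

Every convex set $W$ satisfies

$$|W\cap W_1|\le2^d|W\cap W_0|+Ch^d.$$

This is clear if $W$ has diameter at most $12h$. Otherwise, for each $v$, choose $x_0\in W$ with $|x_0-v|\ge6h$. The homothety with centre $x_0$ and ratio $1-3h/|x_0-v|\ge1/2$ maps $W$ into itself. It also maps the ball around $v$ into its annulus, which proves the inequality.

Apply this to the superlevel sets of each $g_i$, and use (7) with $M=h^\beta$:

$$c\,h^\beta\le C\int_{W_0\cup W_1}|f-g|+C\,r\,h^{\beta+d}.$$

Taking $h=c'r^{-1/d}$ with $c'$ small proves the bound. The argument applies to all components with convex superlevel sets. ∎

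## Appendix E. Proof of Theorem 4

We use the error propagation bound of Le Gland and Oudjane (2004), in the form given by Cantelobre et al. (2024). Under Assumption 2, let $\hat\pi_n$ be any sequence of probability densities, and set $\delta_n=\|\hat\pi_n-f_n/\int_Ef_n\|_{TV}$. Then

$$\|\pi_n-\hat\pi_n\|_{TV}\le C_\sigma\tau^{n-1}\|\pi_0-\hat\pi_0\|_{TV}+\delta_n+C_\sigma\sum_{j=1}^{n-1}\tau^{n-j-1}\delta_j. \tag{9}$$

**(a)** The function $f_n$ is an average of the functions $R_{y_n}(u,\cdot)$. Hence $f_n/B\in\mathcal F_\beta$ and $\int_Ef_n\ge\sigma$. Theorem 1 gives $g\in\mathcal M_r^\lambda$ with $\|f_n-g\|_{TV}\le CBr^{-s_\lambda}$. For $r\ge r_0$ this $g$ is non-zero, and normalizing it gives $\delta_n\le2CBr^{-s_\lambda}/\sigma$. Insert this in (9).

**(b)** We now have $\sigma^2Bf_0\le f_n\le\sigma^{-2}Bf_0$ on $\mathbb R^d$. Proposition 3 thus applies to every $f_n$, with one constant $A$. Step 1 of Algorithm 1 computes the values $f_n(x_l)$ exactly. So $\delta_n\le Cr^{-s}$, and (9) applies again.

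**(c)** By (1) and (2), $\sigma^2\xi\le\pi_n\le\sigma^{-2}\xi$ for every $n\ge1$. Each $\pi_n$ therefore has a curved zero, with the same $U$, $q$ and comparison constants. Apply Theorem 2.

**(d)** Take the function $f$ of Appendix D.2. Add a fixed smooth bump supported in $E\setminus\frac12E$, and normalize to a probability density $\xi$. Its $C^\beta$ norm is bounded independently of $r$. The lower bound persists, since it involves only the error on $W_0\cup W_1\subset\frac12E$. With $Q(u,x)=\xi(x)$ and $G$ constant, both assumptions hold and $\pi_n=\xi$ for all $n\ge1$. ∎
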